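# A Short Convergence Analysis of the Truncated Empirical Eigenfunction Algorithm for Ranking

Claude

*Autonomous unpublished manuscript*

We give a short proof of the error bound of Xu, Fang, and Wang for least squares ranking in the span of the leading empirical eigenfunctions. The proof caps the weights in the eigenfunction expansion of the regression function and controls the excess by the eigenvalue equation. One argument covers every regularity exponent, and it needs neither the Hoffman-Wielandt inequality nor any inequality for powers of operators. The resulting bound has no eigenvalue tail term and holds for all truncation levels simultaneously.

## 1. Introduction

Kernel methods for ranking learn a scoring function from the differences between observed labels (see, e.g., [1, 2]). Xu, Fang, and Wang [3] proposed to seek this function among the combinations of those empirical eigenfunctions whose eigenvalues reach a given threshold. Their main result bounds the error in the norm of the reproducing kernel Hilbert space. This paper proves a stronger bound by a more elementary argument.

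*1.1. The Ranking Problem.* Let $X$ be a compact metric space and $\rho$ a Borel probability measure on $Z=X\times[0,M]$ with marginal $\rho_X$. We observe $m\ge2$ independent points $z_i=(x_i,y_i)$ with law $\rho$. A scoring function $f$ incurs the loss $(y-y'-f(x)+f(x'))^2$ on a pair of examples. The function to be estimated is the regression function $f_\rho(x)=\mathbb E(y\mid x)$, which minimizes the expected loss.

*1.2. The Mercer Kernel and Its Eigenpairs.* Let $K$ be a Mercer kernel on $X$ with reproducing kernel Hilbert space $\mathcal H_K$. Write $K_x=K(\cdot,x)$ and $\kappa=\sup_x\|K_x\|_K$, and let $u^{\otimes2}$ denote the operator $f\mapsto\langle f,u\rangle_Ku$. After symmetrization, the two operators used in [3] read

$$
\begin{aligned}
L_K&=\frac12\int_X\int_X(K_x-K_{x'})^{\otimes2}\,d\rho_X(x)\,d\rho_X(x'),\\
L_K^{\mathbf x}&=\frac1{2m(m-1)}\sum_{i\ne j}(K_{x_i}-K_{x_j})^{\otimes2}.
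\end{aligned}\tag{1}
$$

Both are positive and have Hilbert-Schmidt norm at most $2\kappa^2$. Let $\{\phi_j\}$ and $\{\phi_l^{\mathbf x}\}$ be orthonormal bases of $\mathcal H_K$ made of their respective eigenfunctions, with nonincreasing eigenvalues $\{\lambda_j\}$ and $\{\lambda_l^{\mathbf x}\}$. As in [3], the regularity assumption is that, for some $r>0$,

$$
f_\rho=L_K^rg_\rho=\sum_j\lambda_j^rd_j\phi_j,\qquad g_\rho=\sum_jd_j\phi_j\in\mathcal H_K.\tag{2}
$$

*1.3. The Ranking Algorithm.* Given $\epsilon>0$, let $s$ be the number of indices $l$ with $\lambda_l^{\mathbf x}\ge\epsilon$. The algorithm returns

$$
f_\epsilon^{\mathbf z}=\arg\min_{f\in\operatorname{span}\{\phi_1^{\mathbf x},\dots,\phi_s^{\mathbf x}\}}\ \sum_{i,j=1}^m\bigl(y_i-y_j-f(x_i)+f(x_j)\bigr)^2.\tag{3}
$$

The bounds below involve $\lambda_s$, so it is understood that $s\ge1$. In particular, $\epsilon\le2\kappa^2$. Also $\lambda_s>0$ almost surely: functions annihilated by $L_K$ are constant on the support of $\rho_X$, so they are annihilated by $L_K^{\mathbf x}$ whenever the sample lies in that support.

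The main theorem of Xu, Fang, and Wang [3, Theorem 12] states that under (2), with confidence $1-\delta$,

$$
\begin{aligned}
\|f_\epsilon^{\mathbf z}-f_\rho\|_K\le{}&\|g_\rho\|_K\lambda_s^r+\frac{C_1\log(4/\delta)}{\epsilon\sqrt m}\\
&+\lambda_s^{\theta}\Biggl\{\frac{C_3\log(4/\delta)}{\sqrt m}+C_2\Bigl(\sum_{l>s}\lambda_l^{\max\{2r,2\}}\Bigr)^{1/2}\Biggr\},
\end{aligned}\tag{4}
$$

where $\theta=\min\{1,r-1\}$ and the constants do not depend on $m$ or $\delta$. The estimates in their proof lead instead to $\theta=\min\{0,r-1\}$, with

$$
\begin{gathered}
C_1=32M\kappa,\qquad C_2=2^{\max\{r,1\}}\|g_\rho\|_K,\\
C_3=24\kappa^2\,2^{\max\{r+1,2\}}\lambda_1^{\max\{r-1,0\}}\|g_\rho\|_K.
\end{gathered}\tag{5}
$$

We prove (4) for both exponents with $C_2=0$, and for the second exponent we improve the constants (5). Remark 6 shows that the first exponent cannot in general be combined with (5).

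Two earlier methods apply to this problem. The proof in [3], close to the regression analysis of Guo and Zhou [4] (see also [5]), cuts the series (2) at the index $s$. It then expands in both eigenbases, applies the Hoffman-Wielandt inequality, and treats $r\ge1$ and $r<1$ separately. The shortest earlier method known to us regards (3) as spectral cut-off. It was developed for regression by Bauer, Pereverzev, and Rosasco [6], refined in [7, 8], and adapted to ranking by Kriukova, Pereverzyev, and Tkachenko [9]. It gives bounds in terms of $\epsilon$ rather than $\lambda_s$, and it rests on comparing powers of $L_K$ and $L_K^{\mathbf x}$. That comparison uses operator monotonicity for $r\le1$ and a further argument for $r>1$.

Our proof never forms a power of $L_K^{\mathbf x}$. It splits each weight $\lambda_j^r$ into a capped part and an excess, and then uses the mean value theorem and the Cauchy-Schwarz inequality. Apart from the spectral theorem, the only result it imports is McDiarmid's inequality for real random variables.

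The auxiliary estimates are classical, although we prove them here. Inequality (10) is a case of Weyl's inequality, and (11) is the one-vector case of the Davis-Kahan theorem [10]. The way we sum (11) is related to the Hilbert-Schmidt estimate for Lipschitz functions of operators [11]. Lemma 3 follows the usual treatment of empirical means in feature space [12, Chapter 4].

## 2. The Representer Theorem

We first derive the representer theorem of [3] in a form that displays the error. Let $Q$ be the orthogonal projection onto $\{\phi_1^{\mathbf x},\dots,\phi_s^{\mathbf x}\}^\perp$, and put

$$
\xi_i=y_i-f_\rho(x_i),\qquad F=\frac1{2m(m-1)}\sum_{i\ne j}(\xi_i-\xi_j)(K_{x_i}-K_{x_j}).\tag{6}
$$

**Theorem 1.** *If $f_\rho\in\mathcal H_K$, then*

$$
f_\epsilon^{\mathbf z}-f_\rho=\sum_{l=1}^s\frac{\langle F,\phi_l^{\mathbf x}\rangle_K}{\lambda_l^{\mathbf x}}\,\phi_l^{\mathbf x}-Qf_\rho.\tag{7}
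$$

*In particular, $\|f_\epsilon^{\mathbf z}-f_\rho\|_K\le\|F\|_K/\epsilon+\|Qf_\rho\|_K$.*

*Proof.* Write $v=f-f_\rho=\sum_lv_l\phi_l^{\mathbf x}$. The summand in (3) is $(\xi_i-\xi_j-\langle v,K_{x_i}-K_{x_j}\rangle_K)^2$. Up to a positive factor and an additive constant, the objective is therefore

$$
\langle L_K^{\mathbf x}v,v\rangle_K-2\langle F,v\rangle_K=\sum_l\bigl(\lambda_l^{\mathbf x}v_l^2-2\langle F,\phi_l^{\mathbf x}\rangle_Kv_l\bigr).
$$

The constraint fixes $Qv=-Qf_\rho$ and leaves $v_1,\dots,v_s$ free. Minimizing in each of them gives (7). The norm bound follows because $\lambda_l^{\mathbf x}\ge\epsilon$ for $l\le s$. $\square$

## 3. The Error Analysis

The main task is to bound $Qf_\rho$. Write $t_+=\max\{t,0\}$ and set

$$
E=L_K-L_K^{\mathbf x},\qquad\Delta=\|E\|_{\mathrm{HS}},\qquad\Lambda=r\max\{\lambda_1^{r-1},\lambda_s^{r-1}\}.\tag{8}
$$

Thus $\Delta^2=\sum_j\|E\phi_j\|_K^2$, and $\Lambda$ is the largest slope of $t\mapsto t^r$ on $[\lambda_s,\lambda_1]$.

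**Lemma 2.** *Under (2),*

$$
\|Qf_\rho\|_K\le\|g_\rho\|_K(\lambda_s^r+2\Lambda\Delta).\tag{9}
$$

*Proof.* The span of $\phi_1^{\mathbf x},\dots,\phi_s^{\mathbf x}$ contains a unit vector $u$ orthogonal to $\phi_1,\dots,\phi_{s-1}$. Hence

$$
\epsilon\le\langle L_K^{\mathbf x}u,u\rangle_K\le\langle L_Ku,u\rangle_K+\Delta\le\lambda_s+\Delta.\tag{10}
$$

Since $Q$ commutes with $L_K^{\mathbf x}$, the eigenvalue equation gives $\lambda_jQ\phi_j=L_K^{\mathbf x}Q\phi_j+QE\phi_j$. On the range of $Q$, the norm of $L_K^{\mathbf x}$ is at most $\epsilon$. Therefore

$$
(\lambda_j-\epsilon)\|Q\phi_j\|_K\le\|E\phi_j\|_K.\tag{11}
$$

Now cap the weights in (2) at $a=\lambda_s^r+\Lambda\Delta$, writing $\lambda_j^r=\min\{\lambda_j^r,a\}+(\lambda_j^r-a)_+$. If $\lambda_j^r>a$, then $\lambda_j>\lambda_s$, so the mean value theorem and (10) give

$$
\lambda_j^r-a\le\Lambda(\lambda_j-\lambda_s-\Delta)\le\Lambda(\lambda_j-\epsilon).\tag{12}
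$$

By (11), (12), and the Cauchy-Schwarz inequality,

$$
\begin{aligned}
\|Qf_\rho\|_K&\le\Bigl\|\sum_j\min\{\lambda_j^r,a\}\,d_j\phi_j\Bigr\|_K+\sum_j|d_j|\,(\lambda_j^r-a)_+\|Q\phi_j\|_K\\
&\le a\|g_\rho\|_K+\Lambda\sum_j|d_j|\,\|E\phi_j\|_K\le(a+\Lambda\Delta)\|g_\rho\|_K.\qquad\square
\end{aligned}
$$

Both $L_K^{\mathbf x}$ and $F$ are averages over pairs of examples, so one lemma controls $\Delta$ and $\|F\|_K$. We use McDiarmid's inequality [13] in the following form. If a real measurable function $\Phi$ of $m$ independent variables changes by at most $c$ when any one variable is changed, then

$$
\operatorname{Prob}\{\Phi>\mathbb E\Phi+t\}\le\exp\bigl(-2t^2/(mc^2)\bigr),\qquad t>0.
$$

For $0<\delta<1$, put $\eta=\sqrt{\log(4/\delta)/m}$.

**Lemma 3.** *Let $h$ be a symmetric measurable map from $Z^2$ to a separable Hilbert space, with $\|h\|\le B$. Let $U=\binom m2^{-1}\sum_{i<j}h(z_i,z_j)$. Then $\|U-\mathbb EU\|\le4B\eta$ with confidence $1-\delta/2$.*

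*Proof.* Put $\Phi=\|U-\mathbb EU\|$ and expand $\mathbb E\Phi^2$. Centered terms belonging to disjoint pairs are independent, so their expected inner product is zero. Every other expected inner product is at most $B^2$, since each centered term has second moment at most $B^2$. A pair meets $2m-3$ pairs, counting itself. Thus

$$
\mathbb E\Phi^2\le\binom m2^{-1}(2m-3)B^2\le\frac{4B^2}m.
$$

Changing one example affects $m-1$ terms and changes $\Phi$ by at most $4B/m$. McDiarmid's inequality gives, with confidence $1-\delta/2$,

$$
\Phi\le\frac B{\sqrt m}\Bigl(2+\sqrt{8\log(2/\delta)}\Bigr)\le\frac B{\sqrt m}\sqrt{8+16\log(2/\delta)}\le4B\eta.\qquad\square
$$

We can now prove the main result.

**Theorem 4.** *Assume (2) and let $0<\delta<1$. With confidence $1-\delta$, simultaneously for all $\epsilon>0$ with $s\ge1$,*

$$
\|f_\epsilon^{\mathbf z}-f_\rho\|_K\le\|g_\rho\|_K\lambda_s^r+\Bigl(\frac{8M\kappa}\epsilon+16\kappa^2\Lambda\|g_\rho\|_K\Bigr)\sqrt{\frac{\log(4/\delta)}m}.\tag{13}
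$$

*In particular, (4) holds with $C_2=0$ and $C_3=16r\kappa^2\lambda_1^{\max\{r-1,0\}}\|g_\rho\|_K$ in both of the following forms:*

*(i) $\theta=\min\{0,r-1\}$ and $C_1=8M\kappa$;*

*(ii) $\theta=\min\{1,r-1\}$ and $C_1=8M\kappa+32r\kappa^4\lambda_1^{r-1}\|g_\rho\|_K$.*

*Proof.* By (1), Lemma 3 applies to $U=L_K^{\mathbf x}$ in the space of Hilbert-Schmidt operators, with $\mathbb EU=L_K$ and $B=2\kappa^2$. After discarding a null subset of $Z$, we have $|\xi_i|\le M$ and $\mathbb E(\xi_i\mid x_i)=0$. So the lemma also applies to $U=F$, with $\mathbb EU=0$ and $B=2M\kappa$. With confidence $1-\delta$, therefore,

$$
\Delta\le8\kappa^2\eta,\qquad\|F\|_K\le8M\kappa\eta.\tag{14}
$$

This event does not depend on $\epsilon$. On it, Theorem 1 and Lemma 2 give (13).

Form (i) follows from $\eta\le\log(4/\delta)/\sqrt m$ and the identity $\Lambda=r\lambda_1^{\max\{r-1,0\}}\lambda_s^{\min\{0,r-1\}}$. The exponent in (ii) is different only when $r>1$. In that case $\Lambda=r\lambda_1^{r-1}\le2\kappa^2r\lambda_1^{r-1}/\epsilon$, so the term containing $\Lambda$ is absorbed by the term containing $C_1$. $\square$

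The estimate for polynomially decaying eigenvalues [3, Theorem 13] follows by substitution.

**Theorem 5.** *Assume (2), and suppose that $D_1l^{-\alpha_1}\le\lambda_l\le D_2l^{-\alpha_2}$ for all $l$, where $D_1,D_2>0$ and $\alpha_1\ge\alpha_2>1/(2r)$. Put*

$$
q=\max\{r,1\},\qquad\beta=\frac{\alpha_1(q-r)}{2q\alpha_2-1}.
$$

*With confidence $1-\delta$, every $\epsilon$ for which $s=\lfloor m^{1/(2q\alpha_2-1)}\rfloor$ satisfies*

$$
\|f_\epsilon^{\mathbf z}-f_\rho\|_K\le C\bigl(m^\beta+\epsilon^{-1}\bigr)\eta\le C\bigl(1+\epsilon^{-1}\bigr)\log(4/\delta)\,m^{\beta-1/2},\tag{15}
$$

*where $C$ does not depend on $m$, $\delta$, or $\epsilon$.*

*Proof.* Since $\frac12m^{1/(2q\alpha_2)}\le s\le m^{1/(2q\alpha_2-1)}$, we have

$$
\lambda_s^q\le(2^{\alpha_2}D_2)^qm^{-1/2},\qquad\lambda_s^{r-q}\le D_1^{r-q}m^\beta.
$$

Insert these bounds in (13), using $\lambda_s^r=\lambda_s^q\lambda_s^{r-q}$, $\Lambda=r\lambda_1^{q-1}\lambda_s^{r-q}$, and $m^{-1/2}\le\eta$. $\square$

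The two remarks below concern the formulation of these results and are not used in the proofs.

*Remark 6.* Inequality (4) can fail if $\theta=\min\{1,r-1\}$ is combined with the constants (5). This is why Theorem 4 lists two forms.

Let $X=\{e_1\pm e_i:i=1,2,3\}\subset\mathbb R^3$, $K(x,x')=t\,x\cdot x'$ with $t>0$, and $y=x\cdot e_1$. Give each of the points $e_1\pm e_i$ mass $p_i/2$, where $p_1=\frac13+\frac2m$ and $p_2=p_3=\frac13-\frac1m$. Then $M=2$ and $\kappa=2\sqrt t$. In the orthonormal basis $\phi_i(x)=\sqrt t\,x\cdot e_i$,

$$
L_K=t\operatorname{diag}(p_1,p_2,p_3),\qquad L_K^{\mathbf x}=tS,\qquad f_\rho=t^{-1/2}\phi_1,
$$

where $S$ is the sample covariance matrix. Assumption (2) holds for every $r$, with $g_\rho=\lambda_1^{-r}f_\rho$.

Up to an error of order $1/m$ in probability, $S$ is the diagonal matrix of the observed frequencies of $i=1,2,3$. By the central limit theorem, $\sqrt m(S-I/3)$ converges in law to $\operatorname{diag}(G_1,G_2,G_3)$, where $G$ is a centered isotropic Gaussian vector in the plane $G_1+G_2+G_3=0$. The sign pattern $(-,+,+)$ has probability $1/6$, and the negative spectral projection is continuous at invertible symmetric matrices.

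Take $\epsilon=t/3$. For large $m$, it follows that $s=2$ and $\|Q\phi_1\|_K>1/2$ on an event of probability greater than $1/7$ that does not depend on $r$ or $t$. On this event, (7) gives $\sqrt t\,\|f_\epsilon^{\mathbf z}-f_\rho\|_K>1/2$. However, for $r\ge2$, $\theta=1$, $s=2$, and $\delta=1/7$, the right side of (4) with the constants (5), multiplied by $\sqrt t$, equals

$$
(p_2/p_1)^r+\frac{384\log28}{\sqrt m}+c(m,r)\,t,
$$

with $c(m,r)$ independent of $t$. This is less than $1/2$ if we choose first $m$ large, then $r$ large, and then $t$ small.

*Remark 7.* The coefficient of $m^{\beta-1/2}$ in (15) depends on $\epsilon$, as do the constants in [3, Theorem 13]. For the prescribed $s$, (10) and (14) force $\epsilon\to0$ as $m\to\infty$. So neither statement gives a convergence rate of order $m^{\beta-1/2}$.

To obtain a rate, cap the weights in the proof of Lemma 2 at $a=\epsilon^r$. The same argument, now without (10) and valid also for $s=0$, gives

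$$
\|Qf_\rho\|_K\le\|g_\rho\|_K\bigl(\epsilon^r+r\max\{\lambda_1^{r-1},\epsilon^{r-1}\}\Delta\bigr).
$$

With $\epsilon=m^{-1/(2r+2)}$, the error on the event (14) is $O\bigl(\sqrt{\log(4/\delta)}\,m^{-r/(2r+2)}\bigr)$, the order obtained for regression in [6]. Suppose also that $\lambda_l\le D_2l^{-\alpha_2}$ and that $m$ is large enough that $16\kappa^2\eta\le\epsilon$. Then (10) gives $\lambda_s\ge\epsilon/2$ whenever $s\ge1$, so the output uses at most $(2D_2)^{1/\alpha_2}m^{1/(2\alpha_2(r+1))}$ empirical eigenfunctions.
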